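\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{\underline{\bf Remark}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\cH{{\cal H}}
\def\trans{^{\rm T}}

\begin{document}

\begin{center}
{\Large\bf Nearly error-free rates in nonlinear measurement error models
with compact support}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a covariate is measured with normal error, root-$n$ estimators of a
parametric regression curve are available only for special curves. For a
curve as simple as a power law, the known rates are slower than every power
of $n$. We show that this loss almost disappears if the covariate has compact
support and the error distributions are known. A minimum distance estimator
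converges at the rate $n^{-1/2+o(1)}$, for arbitrary error distributions,
whenever the true curve satisfies an exponential-logarithmic equation and a
very weak arithmetic condition. This covers the power, Hill, Gompertz,
Richards, Weibull and Cobb--Douglas models. A B-spline version, which is given
no parametric form, attains $n^{-1/4+o(1)}$ at these curves. The remaining
loss is real and depends on Diophantine approximation. For power and Hill
curves with normal errors, no unbiased estimating function of finite variance
exists when the exponent is irrational, and for almost every exponent the
local minimax rate is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$.
\end{abstract}

{\it Keywords:} Diophantine approximation, entire functions, errors in
covariates, minimax rate, semiparametrics.

\section{Introduction}

Regression with a mismeasured covariate is commonly described by
\[
W=X+U,\qquad Y=m_0(X)+\epsilon,
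\]
where $n$ independent copies of $(W,Y)$ are observed, the error pair
$(U,\epsilon)$ is independent of $X$, and the distribution of $X$ is unknown.
If $m_0$ is only assumed to be smooth and $U$ is normal, the optimal rates are
powers of $\log n$ (Fan and Truong 1993), as they are for the density of $X$
(Carroll and Hall 1988, Fan 1991).

A parametric form for $m_0$ does not obviously remove the difficulty. Only
entire functions of a normal mean can be estimated without bias (Stefanski
1989), so direct corrections apply to special curves. The most general rate
results we know are those of Taupin (2001) and Butucea and Taupin (2008), which
do not require the law of $\epsilon$. They give root-$n$ consistency for
polynomial, exponential, trigonometric and some rational curves. When the curve
has a singularity that no weight function cancels, such as the branch point of
$x^\gamma$, their bounds for normal errors have the form
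$\exp\{-c(\log n)^a\}$ with $a<1$. Butucea and Taupin ask whether root-$n$
estimation is always possible.

Jiang, Ma and Carroll (2018) proposed that a compact support for $X$, with
known laws for both errors, restores the error-free rates. For regression they
make the model parametric through B-splines, and then apply the estimating
function of Tsiatis and Ma (2004), which is unbiased for every distribution of
$X$. Over smoothness classes, however, logarithmic rates persist even for
compactly supported densities (Meister 2007), and we do not use their theorems.
We keep their setting and ask two questions that it raises. Are error-free rates
attainable for the curves used in practice? Can the parametric step be taken for
granted?

The answer to the first question is yes, up to a factor $n^{o(1)}$, for a large
class of curves and for every error law (Theorem \ref{th:main}). The errors need
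no moments, and their characteristic function may vanish outside a neighborhood
of the origin. The answer to the second is no (Theorem \ref{th:sharp}). In the
model $Y=\theta X^{\sqrt2}+\epsilon$, with $X$ and $\theta$ in $[1,2]$ and normal
errors, there is no nonzero estimating function of the Tsiatis--Ma kind, and the
best possible rate is
\[
n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}.
\]
The same estimator that proves the first answer attains this rate.

Our main tool is an entire function $P(x,y)$ that is extremely small on the graph
of $m_0$ while $\partial_yP$ is not. A function that vanished exactly would have
to vanish on every branch of the complex curve, and there may be too many
branches. Because the support is compact, it suffices to treat finitely many of
them. Several ingredients have precedents. Exact polynomial equations are used by
Kukush, Markovsky and Van Huffel (2004). Extrapolating a characteristic function
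from near the origin is the idea of Meister (2007). Summing over branches is the
classical device of Poincar\'e series. Coman and Poletsky (2010) showed that the
smallness of polynomials on the curve $(e^t,e^{\gamma t})$ depends on the
arithmetic of $\gamma$; here the derivative across the curve must also be
controlled. We compare normal mixtures through their moments as in Wu and Yang
(2020).

Section \ref{sec:method} defines the estimators and Section \ref{sec:asym} gives
their properties. Section \ref{sec:example} checks the conditions for standard
models, and Section \ref{sec:discussion} describes what is left open. All proofs
are in the Appendix.

\section{Minimum distance estimation procedures}\label{sec:method}

\subsection{Parametric regression function estimation}

Let $X$ take values in a compact box $I\subset\R^d$, and write $z=(x,y)$. For a
function $m$ and a distribution $G$ on $I$, let $\nu_{m,G}$ be the law of
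$\{X,m(X)\}$ when $X\sim G$. Let $\nu_0$ be the true law, which is carried by the
graph $\Gamma=\{(x,m_0(x)):x\in I\}$. Write $\varphi_\nu$ for the characteristic
function of $\nu$, $\psi$ for the known characteristic function of
$(U,\epsilon)$, and $\varphi_n$ for the empirical characteristic function of the
$(W_i,Y_i)$. Define
\[
D_n(m,G)=\int_{[-1,1]^{d+1}}|\varphi_n(t)-\psi(t)\varphi_{\nu_{m,G}}(t)|^2dt .
\]
Given a family $m(x,\theta)$, $\theta\in\Theta$, let $(\wh\theta,\wh G)$ minimize
$D_n\{m(\cdot,\theta),G\}$ over $\Theta$ and all distributions $G$ on $I$. The
criterion is a convex quadratic in $G$, and there is no smoothing parameter. The
function $P$ is used only in the analysis.

\subsection{Nonparametric regression function estimation}

Without a parametric form, fix a number $B$ larger than both $\sup_I|m_0|$ and the
Lipschitz constant of $m_0$. Consider the tensor product linear B-spline functions
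on a grid of mesh at most $1/n$ whose supremum norm and Lipschitz constant are at
most $B$. Let $\wh m$ minimize $D_n$ over these functions and over all
distributions $G$ on $I$ with $dG\ge dx/\log n$.

\section{Asymptotic results}\label{sec:asym}

\subsection{Results for arbitrary error distributions}

We use the following conditions.

\begin{enumerate}[label=(C\arabic*)]
\item $X$ has a density on $I$ that is bounded away from zero on a box
$I_0\subset I$ with nonempty interior.

\item $\Theta$ is compact, $m(x,\theta)$ is real analytic near $I\times\Theta$,
$m_0=m(\cdot,\theta_0)$ for some $\theta_0\in\Theta$, and for some $c>0$,
$\sup_I|m(\cdot,\theta)-m(\cdot,\theta')|\ge c|\theta-\theta'|$ on $\Theta$.

\item $m_0$ is real analytic near $I$ and satisfies an equation of the following
kind. Let $A_1,\dots,A_r$ be real polynomials in $z$ that are positive on
$\Gamma$, and put $\ell(z)=\{\log A_1(z),\dots,\log A_r(z)\}\trans$. Let $F(z,t)$
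be real for real arguments and a finite sum of terms
\[
Q(z,t)\exp(a\trans z+\gamma\trans t),\qquad
Q\hbox{ a polynomial},\quad a\in\C^{d+1},\quad \gamma\in\R^r .
\]
Define the branches $F_s(z)=F\{z,\ell(z)+2\pi is\}$, $s\in\Z^r$. The requirement
is that $F_0=0$ on $\Gamma$.

\item At some point $z_0=(x_0,m_0(x_0))$ with $x_0\in I_0$, we have
$\partial_yF_0(z_0)\ne0$, and for each $\kappa>0$ there is $c_\kappa>0$ such that
\[
|F_s(z_0)|\ge c_\kappa\exp(-e^{\kappa|s|})
\]
whenever $F_s$ is not identically zero on $\Gamma$. Here $|s|=\max_j|s_j|$.
\end{enumerate}

No condition is placed on the errors. The inequality in (C2) holds when $\theta$
is identifiable and the components of $\partial m/\partial\theta$ are linearly
independent, as one assumes without measurement error. Condition (C3) describes
the class of curves. Condition (C4) prevents distinct branches from approaching
$\Gamma$ at doubly exponential speed. Section \ref{sec:example} shows that it
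excludes only extreme Liouville exponents in the standard models.

Choose $R_0$ so that the graphs of all candidate functions lie in
$[-R_0,R_0]^{d+1}$, and put $R_1=2R_0+2$. For an entire function $g$ on
$\C^{d+1}$, let $\|g\|_R$ be its maximum modulus over $\max_j|z_j|\le R$. We call
an entire function $P$, real for real arguments, an {\it $(M,L)$-annihilator at
$x_0$} if
\[
\|P\|_{R_1}\le1,\qquad \sup_\Gamma|P|\le e^{-M},\qquad
|\partial_yP\{x_0,m_0(x_0)\}|\ge e^{-L}.
\]
In our applications $M$ is about $\frac12\log n$, and $L$ is much smaller than
$M$.

\begin{Pro}\label{pro:moment}
Fix $\tau>0$, let $M$ be large, and put $N=\lceil2M/\log M\rceil$. Let $\sigma$ be
the difference of two distributions on $[-R_0,R_0]^{d+1}$, and suppose that the
$L_2$ norm of $\varphi_\sigma$ on $[-\tau,\tau]^{d+1}$ is at most $e^{-M}$. Then
for $R_1\le R\le M$ and every entire $g$,
\[
\Big|\int g\,d\sigma\Big|\le M^{d+2}(M/R)^Ne^{-M}\|g\|_R .
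\]
\end{Pro}

\begin{Pro}\label{pro:trace}
Assume Conditions (C3) and (C4). There is a constant $C$ with the following
property. For each $\kappa\in(0,1/2)$ and all large $M$, there is an
$(M,L)$-annihilator $P$ at $x_0$ with $L=C\kappa M/\log M$ and
$\|P\|_{R+1}\le e^{C\kappa M}$, where $R=M^{1-\kappa}$.
\end{Pro}

\begin{Pro}\label{pro:inverse}
Assume Conditions (C1) and (C2). Let $P$ be an $(M,L)$-annihilator at a point
$x_0\in I_0$, with $L\ge1$. Let $R\ge R_1$ and $\eta\ge e^{-M}$. If
$\nu=\nu_{m(\cdot,\theta),G}$ satisfies $|\int g\,d(\nu-\nu_0)|\le\eta\|g\|_R$ for
all entire $g$, then
\[
|\theta-\theta_0|\le R^{CL}(1+\|P\|_{R+1})^2\eta .
\]
The constant $C$ depends only on $I$, $I_0$, $R_0$, the family $m(x,\theta)$ and
the lower bound in (C1).
\end{Pro}

Proposition \ref{pro:moment} turns compact support into control of entire test
functions. Proposition \ref{pro:trace} is the main construction, and Proposition
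\ref{pro:inverse} converts it into an error bound. Together they give the
following results.

\begin{Th}\label{th:main}
Assume Conditions (C1)--(C4). For every distribution of $(U,\epsilon)$ and every
$\kappa>0$,
\[
|\wh\theta-\theta_0|+\sup_{x\in I}|m(x,\wh\theta)-m_0(x)|=O_p(n^{-1/2+\kappa}).
\]
\end{Th}

\begin{Th}\label{th:spline}
Assume Condition (C1) with $I_0=I$ and Condition (C3), and assume that (C4) holds
at every $x_0\in I$ with the same constants $c_\kappa$. For every distribution of
$(U,\epsilon)$ and every $\kappa>0$,
\[
\|\wh m-m_0\|_{L_2(I)}=O_p(n^{-1/4+\kappa}).
\]
\end{Th}

Theorem \ref{th:main} recovers the exponent of the error-free parametric rate.
Theorem \ref{th:spline} gives a polynomial rate to an estimator that knows nothing
about the form of $m_0$. It concerns particular curves, so it does not conflict
with logarithmic minimax rates over smoothness classes.

\subsection{Results for power and Hill curves}

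We now determine the size of the factor $n^{o(1)}$ in a basic family.

\begin{enumerate}[label=(D\arabic*)]
\item $d=1$, $I\subset(0,\infty)$, the true density $f_0$ of $X$ is bounded away
from zero on $I$, and
\[
m(x,\theta)=\frac{\beta_1+\beta_2x^\gamma}{1+\beta_3x^\gamma}.
\]
The vector $\theta$ consists of one or more of $\beta_1,\beta_2,\beta_3,\gamma$,
and the others are known. The point $\theta_0$ is interior to $\Theta$, and the
true values satisfy $\gamma_0>0$, $\beta_3\ge0$ and $\beta_2\ne\beta_1\beta_3$.

\item $U$ and $\epsilon$ are independent, normal and nondegenerate, with mean zero.
\end{enumerate}

The family in (D1) is the four-parameter Hill model, and $\beta_3=0$ gives the
power law. Let $\langle u\rangle$ denote the distance from $u$ to $\Z$. A number
$\gamma$ is of {\it Roth type} if $\inf_{s\ge1}s^{1+\kappa}\langle s\gamma\rangle>0$
for every $\kappa>0$. Almost every number is of Roth type, by the Borel--Cantelli
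lemma, and so is every algebraic irrational (Roth 1955). Let $\rho_k(\gamma)$ be
the largest gap left by the points $s\gamma$, $0\le s<k$, on the circle $\R/\Z$.

Under (D2), let $\xi=\xi(z)$ be obtained from $z$ by subtracting the mean of
$\nu_0$ and dividing each coordinate by the standard deviation of its error. Let
$\cH$ be the Hilbert space of entire functions $P=\sum_\alpha p_\alpha\xi^\alpha$
with real coefficients and $\|P\|_\cH^2=\sum_\alpha\alpha!\,p_\alpha^2<\infty$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:growth}
|P(z)|\le\|P\|_\cH\exp(|\xi|^2/2),\qquad z\in\C^2 .
\end{equation}

\begin{Pro}\label{pro:third}
Assume Condition (D1), let $\gamma_0$ be of Roth type, and fix $\kappa\in(0,1/6)$.
There is a constant $C$ such that, for large $M$ and $|\theta-\theta_0|\le1/M$, the
graph of $m(\cdot,\theta)$ has an $(M,L)$-annihilator $P$ at every point of $I$,
with $L=CM^{1/3+\kappa}$ and $\|P\|_{M+1}\le M^{L}$.
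\end{Pro}

\begin{Pro}\label{pro:rigid}
Assume Conditions (D1) and (D2). There are $c,C>0$ such that if $\|P\|_\cH\le1$ and
$\sup_\Gamma|P|\le e^{-M}$, with $M>0$, then for every $k\ge1$,
\[
\|P\|_{R_1}\le C\exp(-cM/k^2)+C\exp\{-c/\rho_k(\gamma_0)\}.
\]
\end{Pro}

For Roth type, $\rho_k=k^{-1+o(1)}$, and the two terms in Proposition
\ref{pro:rigid} balance near $k=M^{1/3}$. This matches Proposition \ref{pro:third}.
To state the statistical consequence, fix any integer $q\ge0$. Let ${\cal N}_n$ be
the set of pairs $(\theta,f)$, with $f$ a density on $I$, such that
$|\theta-\theta_0|\le1/\log n$ and $\|f-f_0\|_{C^q(I)}\le\frac12\inf_If_0$. Define
\[
r_n(\wt\theta,\delta)=\sup_{(\theta,f)\in{\cal N}_n}
{\rm pr}_{\theta,f}(|\wt\theta-\theta|\ge\delta),\qquad
r_n(\delta)=\inf_{\wt\theta}r_n(\wt\theta,\delta),
\]
where the infimum is over all estimators.

\begin{Th}\label{th:sharp}
Assume Conditions (C2), (D1) and (D2).
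\begin{enumerate}[label=(\alph*)]
\item Let $\gamma_0$ be irrational. If $E\{S^2(W,Y)\}<\infty$ and
$E\{S(W,Y)\mid X\}=0$, then $S=0$ almost everywhere. Moreover,
$\liminf r_n(\delta_n)\ge1/2$ for some sequence with $n^{1/2}\delta_n\to\infty$.

\item Let $\gamma_0$ be of Roth type. For every $\kappa>0$,
\[
r_n\big[\wh\theta,\ n^{-1/2}\exp\{(\log n)^{1/3+\kappa}\}\big]\to0,
\]
and this does not require (D2). On the other hand,
\[
\liminf_{n\to\infty}r_n\big[n^{-1/2}\exp\{(\log n)^{1/3-\kappa}\}\big]\ge1/2 .
\]

\item Let the true $\beta_3$ be zero. Suppose that, for some $\kappa>0$,
$0<\langle s\gamma_0\rangle\le\exp\{-\exp(s^{1+\kappa})\}$ for infinitely many
positive integers $s$. Then $\limsup r_n(n^{-1/2+c})\ge1/2$ for some $c>0$.
\end{enumerate}
\end{Th}

Part (a) shows that, at these curves, any square integrable estimating function
produced by the method of Tsiatis and Ma (2004) is zero, whichever working density
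is used. Part (b) gives the local minimax rate. The lower bounds hold even when
$\gamma$ is known, and they remain valid when the law of $\epsilon$ is unknown, so
they also answer the question of Butucea and Taupin (2008) in the negative. Part
(c) shows that the doubly exponential scale in (C4) is the right one. Indeed, when
$\gamma$ is known and (C4) holds, the constants in the proof of Theorem
\ref{th:main} are uniform over ${\cal N}_n$.

\begin{Rem}
If $\gamma_0=j/l$ is rational, then $(y-\beta_1)^l-x^j(\beta_2-\beta_3y)^l$ vanishes
exactly on $\Gamma$. The proof of Proposition \ref{pro:inverse} then uses only
polynomials of bounded degree. Under (D2), fitting unbiased estimates of finitely
many moments of $\nu_0$ therefore gives an estimator that is root-$n$ consistent at
$\theta_0$.
\end{Rem}

\section{Examples}\label{sec:example}

The table lists $A=(A_1,\dots,A_r)$, the function $F$, and a lower bound for
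$|F_s|$ that holds on all of $\Gamma$ up to a constant factor. We take the entries
of $A$ to be positive on $\Gamma$. The Hill coefficients are as in (D1), and the
other coefficients are nonzero. In each case $\partial_yF_0$ has no zero on
$\Gamma$, and $F_s$ vanishes on $\Gamma$ whenever the listed bound is zero.

\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lllll}
\hline
Model&$m_0(x)$&$A$&$F$&Bound\\
\hline
Gompertz&$\exp(\beta_1-\beta_2e^{-\beta_3x})$&$y$&
$t-\beta_1+\beta_2e^{-\beta_3x}$&$|s|$\\
Gaussian peak&$\exp(\beta_1+\beta_2x-\beta_3x^2)$&$y$&
$t-\beta_1-\beta_2x+\beta_3x^2$&$|s|$\\
Power, Hill&as in (D1)&$x$&
$y-\beta_1-(\beta_2-\beta_3y)e^{\gamma t}$&$\langle s\gamma\rangle$\\
Richards&$(\beta_1+\beta_2e^{-\beta_3x})^{1/\gamma}$&$y$&
$e^{\gamma t}-\beta_1-\beta_2e^{-\beta_3x}$&$\langle s\gamma\rangle$\\
Gamma curve&$\beta_1x^\gamma e^{-\beta_2x}$&$x$&
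$y-\beta_1e^{\gamma t-\beta_2x}$&$\langle s\gamma\rangle$\\
Weibull&$\exp(\beta_1-\beta_2x^\gamma)$&$(x,y)$&
$t_2-\beta_1+\beta_2e^{\gamma t_1}$&$\langle s_1\gamma\rangle+1_{s_2\ne0}$\\
Cobb--Douglas&$\beta x_1^{\gamma_1}\cdots x_d^{\gamma_d}$&$x$&
$y-\beta e^{\gamma\trans t}$&$\langle s\trans\gamma\rangle$\\
\hline
\end{tabular}
\end{center}

The bounds follow by substitution. For the Weibull curve,
$F_s=2\pi is_2+\beta_2x^\gamma(e^{2\pi is_1\gamma}-1)$ on $\Gamma$. When $s_2\ne0$,
its imaginary part is bounded away from zero if $\langle s_1\gamma\rangle$ is small,
and its real part is bounded away from zero otherwise.

Thus (C3) and (C4) hold uniformly on $I$ for all Gompertz curves and Gaussian peaks.
In the other rows they hold unless, for some $\kappa>0$, the distance to $\Z$ shown
in the table is nonzero and below $\exp(-e^{\kappa|s|})$ infinitely often. They
therefore hold for all rational exponents and for almost all exponents. Polynomials,
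logistic curves and sums of exponentials or sinusoids need no logarithm. For them
we take $r=1$, $A_1=1$ and $F$ free of $t$. This includes the curve $\sin(2\pi x)$
used in the simulations of Jiang, Ma and Carroll (2018).

\section{Discussion}\label{sec:discussion}

With compact support and known error laws, measurement error costs less than any
power of $n$ in many standard nonlinear models. For power and Hill curves with
normal errors, the cost is bounded at rational exponents and equals
$\exp\{(\log n)^{1/3+o(1)}\}$ at almost every exponent. Compact support enters
twice: it lets the characteristic function near the origin control moments, and it
lets $P$ be small on only a compact part of the curve.

The results have limits. The upper bounds use the law of $\epsilon$, and we do not
know whether they survive when that law is unknown. Condition (C3) does not cover
every closed form; we have not treated, for example, a sum of two Gompertz curves.
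The constants in Theorem \ref{th:main} deteriorate when branches nearly coincide, as
they do when the amplitude of a power law tends to zero. Finally, all statements
are asymptotic, and we have not studied finite sample performance.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

The letters $c$ and $C$ denote positive constants that may change from line to line.
We use three classical facts; see Timan (1963) and Ransford (1995).

\begin{enumerate}[label=(F\arabic*)]
\item A polynomial $T$ of degree at most $k$, $k\ge1$, on a fixed box in $\R^l$
satisfies $\sup|T|\le Ck^l\|T\|_{L_2}$, $\sup|\nabla T|\le Ck^2\sup|T|$, and
$\|T\|_R\le(CR)^{lk}\sup|T|$ for $R\ge1$. If the box is $[-\tau,\tau]^l$, then
$|\partial^\alpha T(0)|\le(k/\tau)^{|\alpha|}\sup|T|$, where
$|\alpha|=\sum_j\alpha_j$.

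\item A function that is holomorphic and bounded by 1 on a fixed complex
neighborhood of $I$ is within $Ce^{-ck}$, uniformly on $I$, of a polynomial of
degree at most $k$.

\item Let $\Omega\subset\C$ be a domain, $E\subset\Omega$ a closed segment or disc,
and $E'\subset\Omega$ compact. There is $c>0$ such that a holomorphic function
bounded by 1 on $\Omega$ and by $\eta\le1$ on $E$ is bounded by $\eta^c$ on $E'$.
\end{enumerate}

\subsection{Proof of Proposition \ref{pro:moment}}

Let $T$ be the Taylor polynomial of $\varphi_\sigma$ of degree $N$ at the origin. On
$[-\tau,\tau]^{d+1}$ the remainder is at most $C^N/N!\le e^{-M}$. Hence
$\|T\|_{L_2}\le Ce^{-M}$. For large $M$ we have $N/\tau\le M/2$, so (F1) gives
\[
\Big|\int z^\alpha d\sigma\Big|=|\partial^\alpha T(0)|
\le CN^{d+1}e^{-M}(M/2)^{|\alpha|},\qquad|\alpha|\le N .
\]
For $|\alpha|>N$ we use the bound $2R_0^{|\alpha|}$. The Taylor coefficients of $g$
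are at most $\|g\|_RR^{-|\alpha|}$. Since $2R_0\le R\le M$,
\[
\Big|\int g\,d\sigma\Big|\le\|g\|_R
\big\{CN^{d+1}e^{-M}(M/R)^N+2(2R_0/R)^N\big\}\sum_\alpha2^{-|\alpha|}.
\]
The claim follows because $(2R_0/M)^N\le e^{-M}$ for large $M$. \qed

\subsection{Proof of Proposition \ref{pro:trace}}

Put $w=\lceil\kappa^{-1}\log M\rceil$, $K=\lceil4M/w\rceil$ and $J=(2w+1)^r$. Thus
$J$ is bounded by a power of $\log M$, while $K\sim4\kappa M/\log M$. The constants
$C$ below do not depend on $\kappa$, although the meaning of ``large $M$'' does.

{\it Construction.} Let ${\cal S}$ consist of $0$ and all $s$ with $|s|\le w$ for
which $F_s$ is not identically zero on $\Gamma$. Since $F_{-s}=\overline{F_s}$ on
$\Gamma$, we have ${\cal S}=-{\cal S}$. Define
\begin{align*}
H(z,t)&=\prod_{s\in{\cal S}}F(z,t+2\pi is),\qquad
E(t)=\prod_{j=1}^r\prod_{k=1}^w\big[\{t_j-\ell_j(z_0)\}^2+4\pi^2k^2\big],\\
\chi(t)&=\prod_{j=1}^re^{2Kt_j}\Big\{\frac{\sinh(t_j/w)}{t_j/w}\Big\}^{Kw}.
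\end{align*}
Each factor of $\chi$ is the moment generating function of a B-spline density on
$[K,3K]$. Where no $A_j$ vanishes, set
\[
P_0(z)=\sum_t\chi(t)E(t)H(z,t),
\]
with the sum over all $t\in\C^r$ such that $e^{t_j}=A_j(z)$ for every $j$.

{\it Size.} Write $u_j={\rm Re}\,t_j$. From
$|\sinh\zeta/\zeta|\le e^{|{\rm Re}\,\zeta|}\min(1,1/|\zeta|)$ we get
\[
|\chi(t)|\le\prod_je^{2Ku_j+K|u_j|}\min(1,w/|t_j|)^{Kw}.
\]
The exponents $\gamma$ in (C3) are real. Hence there is a constant $C_0$ such that,
for $R'\ge2$ and $\max_j|z_j|\le R'$,
\[
|E(t)H(z,t)|\le e^{C_0JR'}\prod_j\{(w+|t_j|)e^{|u_j|}\}^{C_0J}.
\]
For large $M$ we have $K\ge C_0J$ and $w\ge2$. Using
$w+|t_j|\le2w\max(1,|t_j|/w)$, we find that each term of $P_0(z)$ has modulus at most
\begin{equation}\label{eq:term}
e^{C_0JR'}\prod_j(2w)^{C_0J}\max\{1,|A_j(z)|\}^{4K}\min(1,w/|t_j|)^{Kw/2}.
\end{equation}
The values of $t_j$ are spaced $2\pi i$ apart, so the sum of $\min(1,w/|t_j|)^2$ over
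them is at most $Cw$. The series therefore converges locally uniformly, and $P_0$ is
holomorphic off $\{\prod_jA_j=0\}$ and bounded on bounded sets. By Riemann's removable
singularity theorem it is entire. It is real for real $z$ by conjugation symmetry, and
\begin{equation}\label{eq:size}
\log\|P_0\|_{R'}\le C(JR'+J\log w+K\log R').
\end{equation}

{\it Values on $\Gamma$.} Fix a bounded complex neighborhood of $\Gamma$ on which
$\ell$ is holomorphic and $|{\rm Im}\,\ell_j|\le1$. There we index the terms of $P_0$
by $t=\ell(z)+2\pi is'$, $s'\in\Z^r$. If $|s'|>w$, then $|t_j|\ge5w$ for some $j$. By
(\ref{eq:term}), the sum of all such terms has modulus at most
\begin{equation}\label{eq:tail}
e^{CK}5^{-Kw/2}\le e^{-2M}.
\end{equation}
If $|s'|\le w$, then $H(z,t)=\prod_{s\in{\cal S}}F_{s+s'}(z)$ vanishes on $\Gamma$.
Indeed, if $s'\in{\cal S}$ the product contains $F_0$. Otherwise it contains $F_{s'}$,
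which is then identically zero on $\Gamma$. Hence $\sup_\Gamma|P_0|\le e^{-2M}$.

{\it Derivative at $z_0$.} If $0<|s'|\le w$, both $E$ and $H$ vanish at $z_0$, so the
term has zero gradient there. The terms with $|s'|>w$ contribute $O(e^{-2M})$, by
(\ref{eq:tail}) and Cauchy's estimate. The term $s'=0$ contributes
\[
\chi\{\ell(z_0)\}\,E\{\ell(z_0)\}\,\partial_yF_0(z_0)
\prod_{s\in{\cal S},\,s\ne0}F_s(z_0)
\]
to $\partial_yP_0(z_0)$. Here $\chi\ge e^{-CK}$ and $E\ge1$. Condition (C4), applied
with $\kappa/2$, gives $|F_s(z_0)|\ge c_{\kappa/2}\exp(-2M^{1/2})$. The last product
has fewer than $J$ factors, so its modulus is at least $e^{-K}$ for large $M$.
Therefore $|\partial_yP_0(z_0)|\ge e^{-CK}$.

Finally, (\ref{eq:size}) gives $\|P_0\|_{R_1}\le e^{C_1K}$ for a constant $C_1$, and
$\|P_0\|_{R+1}\le e^{C\kappa M}$. The function $P=e^{-C_1K}P_0$ has all the required
properties. \qed

\subsection{Proof of Proposition \ref{pro:inverse}}

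Let $\delta=|\theta-\theta_0|>0$ and $v=\{m(\cdot,\theta)-m_0\}/\delta$. By (C2), $v$ is
bounded by $C$ on a fixed connected complex neighborhood of $I$, and $\sup_I|v|\ge c$.
Such functions form a normal family, and no limit of them vanishes to infinite order at
a point. Hence there is a fixed $N_0$ such that some derivative of $v$ at $x_0$, of
order at most $N_0$, has modulus at least $c$. By Taylor's formula and the equivalence
of norms on polynomials of degree $N_0$, the root mean square of $v$ is at least
$ca^{N_0}$ on any cube of small side $a$ with a vertex at $x_0$.

The first and second derivatives of $P$ are bounded on $[-R_0,R_0]^{d+1}$. So
$|\partial_yP|\ge e^{-L}/2$ on the part of $\Gamma$ above such a cube, chosen inside
$I_0$ with $a=ce^{-L}$. By (C1), for a constant $C_1$,
\begin{equation}\label{eq:pos}
\int v^2d\nu_0\ge c,\qquad\int(\partial_yP)^2v^2d\nu_0\ge e^{-C_1L}.
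\end{equation}

Put $\zeta=e^{-C_2L}$, where $C_2$ is a large constant. By (F2), there are real
polynomials $p(x)$ and $b(x)$, of degree $O(L)$, within $\zeta$ of $m_0$ and $v$
respectively on $I$. Consider the four test functions
\[
b^2,\qquad(y-p)b,\qquad(\partial_yP)^2b^2,\qquad P(\partial_yP)b .
\]
By (F1) and Cauchy's estimate, the integrals of each under $\nu$ and $\nu_0$ differ by
at most $\eta_*=R^{C_3L}(1+\|P\|_{R+1})^2\eta$, where $C_3$ depends on $C_2$. If
$\eta_*>\zeta$, then $\delta\le C\le C\eta_*/\zeta$, which is the claim. Assume
therefore that $\eta_*\le\zeta$. The implied constants below do not depend on $C_2$.

The first test function and (\ref{eq:pos}) give $\int b^2d\nu\ge c$. The second has
integral $O(\zeta)$ under $\nu_0$, and $\delta\int b^2d\nu+O(\zeta)$ under $\nu$. Hence
$\delta=O(\zeta)$. Taylor's formula in $y$ now shows that, on the support of $\nu$,
\[
P=\delta v\,\partial_yP+O(e^{-M}+\delta^2)
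=\delta b\,\partial_yP+O(e^{-M}+\delta\zeta).
\]
The third test function and (\ref{eq:pos}) give
$\int(\partial_yP)^2b^2d\nu\ge e^{-C_1L}-C\zeta$. Consequently
\[
\int P(\partial_yP)b\,d\nu\ge\delta(e^{-C_1L}-C\zeta)-Ce^{-M}.
\]
The same integral under $\nu_0$ is $O(e^{-M})$. Choosing $C_2$ so that
$C\zeta\le e^{-C_1L}/2$, we obtain $\delta\le Ce^{C_1L}\eta_*$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:appmain}

Choose $\tau\le1$ such that $|\psi|\ge1/2$ on $[-\tau,\tau]^{d+1}$, and define $M$ by
$e^{-M}=n^{-1/2}\log n$. Let $D_{n0}$ be the value of $D_n$ at the truth, so that
$E(D_{n0})\le2^{d+1}/n$. Let $\wh\nu$ be the fitted law and $\sigma=\wh\nu-\nu_0$. By
the minimizing property and the triangle inequality, the $L_2$ norm of $\varphi_\sigma$
on $[-\tau,\tau]^{d+1}$ is at most $4D_{n0}^{1/2}$. The hypothesis of Proposition
\ref{pro:moment} thus holds with probability at least $1-C/(\log n)^2$.

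On that event, with $R=M^{1-\kappa}$ and $n$ large,
\begin{equation}\label{eq:disc}
\Big|\int g\,d\sigma\Big|\le e^{-(1-3\kappa)M}\|g\|_R\qquad\hbox{for all entire }g .
\end{equation}
Propositions \ref{pro:trace} and \ref{pro:inverse} give
$|\wh\theta-\theta_0|\le e^{-(1-C\kappa)M}$, with $C$ independent of $\kappa$. Since
$\kappa$ is arbitrary and $m$ is Lipschitz in $\theta$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:spline}}

For large $n$, the spline interpolant of $m_0$ and the true distribution of $X$ are
feasible, and the interpolant is within $C/n$ of $m_0$. As in Section
\ref{sec:appmain}, (\ref{eq:disc}) therefore holds with probability tending to one.
Take $\kappa$ small and let $L$ be as in Proposition \ref{pro:trace}. Under the present
assumptions its proof is uniform in $x_0\in I$. Write $\Delta=\wh m-m_0$.

Choose a real polynomial $p$ of degree $O(L)$ within $\zeta=e^{-(2d+6)L}$ of $m_0$.
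Applying (\ref{eq:disc}) to $g=(y-p)^2$ gives
\[
\int(\wh m-p)^2d\wh G\le\zeta^2+e^{-(1-C\kappa)M}\le2\zeta^2 .
\]
Thus $\|\Delta\|_{L_2}^2\le C\zeta^2\log n$. Since $\Delta$ is Lipschitz,
$\sup_I|\Delta|\le C\|\Delta\|_{L_2}^{2/(d+2)}\le e^{-2L}$.

Cover $I$ by $Ce^{2dL}$ cubes contained in $I$, each of side $e^{-2L}$. For one such
cube, let $P$ be the annihilator at its center. Between the two graphs over this cube,
$|\partial_yP|\ge e^{-L}/2$. Hence
$|\Delta(x)|\le2e^L[|P\{x,\wh m(x)\}|+e^{-M}]$ on the cube. Applying (\ref{eq:disc}) to
$g=P^2$ gives $\int P^2d\wh\nu\le e^{-(1-C\kappa)M}$. Summing over the cubes,
\[
\|\Delta\|_{L_2}^2\le Ce^{(2d+2)L}(\log n)\,e^{-(1-C\kappa)M}\le n^{-1/2+C\kappa}.
\]
Since $\kappa$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Proposition \ref{pro:third}}

We first note that for $\gamma_0$ of Roth type and every $\kappa'>0$,
\begin{equation}\label{eq:gap}
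\rho_k(\gamma_0)\le Ck^{-1+\kappa'}.
\end{equation}
Indeed, Dirichlet's theorem gives coprime $j$ and $l\le k$ with $|l\gamma_0-j|\le1/k$,
and then $l^{1+\kappa'}\ge ck$. Every multiple of $1/l$ is within $1/k$, modulo 1, of
some $s\gamma_0$ with $0\le s<l$. Hence $\rho_k\le3/l$.

{\it Choice of exponents.} In this proof constants may depend on $\kappa$, and
$\beta_1,\beta_2,\beta_3,\gamma$ denote the coefficients of $m(\cdot,\theta)$. Put
\[
K=M^{1/3+\kappa},\qquad h=\lceil M^{2/3+\kappa}\rceil,\qquad
T=\lceil M\log M\rceil,\qquad J=\lfloor K/(4\gamma_0)\rfloor .
\]
Since $KT/h^2=M^{-\kappa+o(1)}$, we can fix $p>2$ so close to 2 that, for large $M$,
\begin{equation}\label{eq:Lambda}
\Lambda\equiv K\{(T+3/4)/h\}^p\le TM^{-\kappa/2}.
\end{equation}
For each integer $l\ge h$, the interval $[K(l/h)^p,K\{(l+1/2)/h\}^p]$ has length at
least $K/h\ge M^{-1/3}/2$. By (\ref{eq:gap}) and $|\gamma-\gamma_0|\le1/M$, each of the
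sets $\{k\gamma:0\le k<J\}$ and $\{k\gamma:J\le k<2J\}$ leaves gaps of size
$o(M^{-1/3})$ modulo 1. The interval therefore contains a number
\[
\lambda_l=j_l+k_l\gamma,\qquad
0\le k_l<J\ \hbox{ for even }l,\qquad J\le k_l<2J\ \hbox{ for odd }l,
\]
with integers $j_l$ and $k_l$. We have $0\le j_l\le\lambda_l$, because $2J\gamma\le K$.
Write $\lambda_l=K(u_l/h)^p$, so that $l\le u_l\le l+1/2$. Define
\[
Q(\lambda)=\prod_{l\ge h}(1-\lambda/\lambda_l),\qquad b_l=1/Q'(\lambda_l).
\]
The function $Q$ is entire, the $b_l$ alternate in sign, and $|b_h|\ge\lambda_h\ge1$.

{\it A product bound.} We claim that if $u$ is one of the $u_l$, or $u=T+3/4$, then
\begin{equation}\label{eq:prod}
\sum_{l\ge h,\ u_l\ne u}\log|1-(u/u_l)^p|\ge cu-Ch .
\end{equation}
Let $g(v)=\log|1-v^{-p}|$, so that the summands are $g(u_l/u)$. On $(0,1)$ the function
$g$ decreases and is at most $p\log(1/v)$. On $(1,\infty)$ it increases. Integration by
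parts gives
\[
\int_0^\infty g(v)\,dv={\rm p.v.}\int_0^\infty\frac{p\,dv}{1-v^p}=\pi\cot(\pi/p)>0 .
\]
If $l+2\le u$, the summand is at least $\int_{l+1}^{l+2}g(v/u)dv$. If $l-1\ge u$, it is
at least $\int_{l-1}^lg(v/u)dv$. At most three summands remain. For them
$|u_l-u|\ge1/4$, so each is at least $-C\log u$. The intervals of integration tile
$[h',\infty)$, where $h'=\min(h+1,u)$, apart from a subset of $[u-1,u+1]$ on which
$g(v/u)<0$. The sum is therefore at least
\[
u\pi\cot(\pi/p)-ph'\{1+\log(u/h')\}-C\log u,
\]
and this proves (\ref{eq:prod}).

Taking $u=u_l$ gives $|b_l|\le\lambda_l\exp(Ch-cu_l)$. For $l\le T$, (\ref{eq:Lambda})
gives $\lambda_l/u_l\le M^{-\kappa/2}$. Hence there is a constant $C_1\ge2$ such that
$|b_l|(M+1)^{\lambda_l}\le e^{-cu_l}$ whenever $l\le T$ and $u_l>C_1h$. The remaining
indices have $\lambda_l\le C_1^pK$. Let $b_*\ge1$ be the largest $|b_l|$ among them. Then
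\begin{equation}\label{eq:coef}
\sum_{l=h}^T|b_l|R^{\lambda_l}\le b_*R^{CK},\qquad2\le R\le M+1 .
\end{equation}
Taking $u=T+3/4$ in (\ref{eq:prod}) gives $|Q(\lambda)|\ge|Q(\Lambda)|\ge\exp(cT-Ch)$ on
the circle $|\lambda|=\Lambda$. By the residue theorem, for $x\in I$,
\begin{equation}\label{eq:small}
\Big|\sum_{l=h}^Tb_lx^{\lambda_l}\Big|
=\Big|\frac1{2\pi i}\oint_{|\lambda|=\Lambda}\frac{x^\lambda\,d\lambda}{Q(\lambda)}\Big|
\le\Lambda\exp(C\Lambda+Ch-cT)\le e^{-3M}.
\end{equation}

{\it The annihilator.} Put $V(y)=(y-\beta_1)/(\beta_2-\beta_3y)$. On the graph of
$m(\cdot,\theta)$ we have $V(y)=x^\gamma$, and the moduli of $\beta_2-\beta_3y$ and
$V'/V$ are bounded above and away from zero. Define the polynomial
\[
P_0(x,y)=(\beta_2-\beta_3y)^{2J}\sum_{l=h}^Tb_lx^{j_l}V(y)^{k_l}.
\]
By (\ref{eq:coef}), $\|P_0\|_R\le b_*R^{CK}$ for $2\le R\le M+1$. By (\ref{eq:small}),
on the graph we have $|P_0|\le e^{-2M}$ and
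\[
\partial_yP_0=(\beta_2-\beta_3y)^{2J}\frac{V'(y)}{V(y)}
\sum_{l=h}^T(k_l-J+1/2)\,b_lx^{\lambda_l}+O(e^{-2M}).
\]
Both $b_l$ and $k_l-J+1/2$ alternate in sign, so all terms of this sum have the same
sign. Keeping only the term that defines $b_*$ gives $|\partial_yP_0|\ge b_*e^{-CK}$.
Dividing $P_0$ by its bound $b_*R_1^{CK}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{pro:rigid}}

All coefficients now take their true values, and we write $\gamma=\gamma_0$. Let
$\mu(v)=(\beta_1+\beta_2v)/(1+\beta_3v)$ and $\Phi(t)=P\{e^t,\mu(e^{\gamma t})\}$. Fix a
real $t_0<\log\min I$ with $\beta_3e^{\gamma(t_0+1)}\le1/2$. By (\ref{eq:growth}), $\Phi$
is holomorphic and bounded by $C$ on the half-plane ${\rm Re}\,t<t_0+1$. The same is
true on the half-strip ${\rm Re}\,t<1+\log\max I$, $|{\rm Im}\,t|<\pi/(2\gamma)$, where
$|1+\beta_3e^{\gamma t}|\ge1$. Since $|\Phi|\le e^{-M}$ on the segment $\log I$, (F3)
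gives $|\Phi|\le Ce^{-cM}$ on a fixed disc about $t_0$.

The map $\zeta=(t-t_0)/(t-t_0-2)$ sends the half-plane onto the unit disc and $t_0$ to 0.
Let $t=u+2\pi is$, with $u\in[t_0-1,t_0]$ and $0\le s<k$. Then
\[
1-|\zeta|^2=4(1+t_0-u)/|t-t_0-2|^2\ge c/k^2 .
\]
Hadamard's three circles theorem gives $|\Phi(t)|\le C\exp(-cM/k^2)$.

Fix $x=e^u$. The function $v\mapsto P\{x,\mu(x^\gamma v)\}$ is holomorphic and bounded by
$C$ for $|v|\le e^\gamma$. We have just shown that it is $O\{\exp(-cM/k^2)\}$ at the points
$v=e^{2\pi is\gamma}$, $0\le s<k$. On the unit circle it is within $Ce^{-\gamma N}$ of its
Taylor polynomial of degree $N=\lfloor1/(4\pi\rho_k)\rfloor$. By Bernstein's inequality,
the derivative of that polynomial is at most $N$ times its maximum on the circle. Its
maximum is therefore at most twice its largest modulus at these points. Thus
\[
|P\{x,\mu(x^\gamma v)\}|\le C\exp(-cM/k^2)+C\exp(-c/\rho_k),\qquad|v|\le1 .
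\]
Since $\mu$ is not constant, this bounds $P(x,y)$ for $x$ in a fixed segment and $y$ in a
fixed disc about $\beta_1$. Apply (F3) first in $y$ and then in $x$, using
(\ref{eq:growth}) on discs of a large fixed radius. This extends the bound to
$|x|,|y|\le R_1$, with a smaller $c$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

{\it The upper bound in (b).} Define $M$ as in Section \ref{sec:appmain}, so that
$1/\log n\le1/M$. The probability bound in that section is uniform over ${\cal N}_n$, and
so are the constants in Propositions \ref{pro:inverse} and \ref{pro:third}. Apply these two
propositions and Proposition \ref{pro:moment} with $R=M$. We obtain
$|\wh\theta-\theta|\le e^{-M}\exp(CM^{1/3+\kappa}\log M)$. This suffices because $\kappa$ is
arbitrary.

{\it A general lower bound.} Define
\[
\omega(\eta)=\sup\Big\{\sup_\Gamma|\partial_yP|:\ \|P\|_\cH\le1,\ \sup_\Gamma|P|\le\eta\Big\}.
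\]
We show that, along any sequence of sample sizes,
\begin{equation}\label{eq:lower}
\delta_n\le n^{-2/5}\ \hbox{ and }\ n^{1/2}\delta_n\,\omega(n^{-1/10})\to0
\quad\hbox{imply}\quad r_n(\delta_n)\ge1/2-o(1).
\end{equation}

Work in the coordinates $\xi$. Let $\phi$ be the standard normal density on $\R^2$, and let
$p_\nu=\nu*\phi$ be the density of an observation. Because $\nu_0$ has mean zero and compact
support, Jensen's inequality gives $p_{\nu_0}\ge c\phi$. The Hermite expansion
$p_\nu/\phi=\sum_\alpha H_\alpha\int\xi^\alpha d\nu/\alpha!$ then yields
\begin{equation}\label{eq:chi}
\chi^2(p_\nu,p_{\nu_0})\le C\sum_\alpha\frac1{\alpha!}
\Big\{\int\xi^\alpha d(\nu-\nu_0)\Big\}^2
=C\sup_{\|P\|_\cH\le1}\Big\{\int P\,d(\nu-\nu_0)\Big\}^2 .
\end{equation}

Put $\eta=n^{-1/10}$, $\omega=\omega(\eta)$ and $P_\Gamma(x)=P\{x,m_0(x)\}$. Let $\dot m$ be
the derivative of $m$ at $\theta_0$ in the first coordinate direction $e_1$, and set
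\[
{\cal L}(P)=\int_I\partial_yP\{x,m_0(x)\}\,\dot m(x)f_0(x)\,dx .
\]
By homogeneity, $|{\cal L}(P)|\le C\omega(\|P\|_\cH+\eta^{-1}\sup_I|P_\Gamma|)$. Let $\Pi$ be
the orthogonal projection in $L_2(I)$ onto polynomials of degree at most
$k=\lceil C\log n\rceil$, with $C$ large. By (\ref{eq:growth}), (F1) and (F2),
$\sup_I|P_\Gamma|\le Ck\|\Pi P_\Gamma\|_{L_2}+\eta\|P\|_\cH$. Therefore
\[
|{\cal L}(P)|\le C\omega\big(\|P\|_\cH+k\eta^{-1}\|\Pi P_\Gamma\|_{L_2}\big).
\]
Regard ${\cal L}$ as a bounded linear functional of the pair $(P,k\eta^{-1}\Pi P_\Gamma)$. The
Hahn--Banach and Riesz theorems give a polynomial $v$ of degree at most $k$, with
$\|v\|_{L_2}\le Ck/\eta$, such that
\begin{equation}\label{eq:dual}
\Big|{\cal L}(P)-\int_IP_\Gamma\,v\,dx\Big|\le C\omega\|P\|_\cH
\qquad\hbox{for all }P\in\cH .
\end{equation}
Taking $P=1$ shows that $|\int_Iv\,dx|\le C\omega$. We may thus subtract the mean of $v$ while
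preserving (\ref{eq:dual}). By (F1), $\|v\|_{C^q(I)}\le n^{1/5}$ for large $n$.

Let $\theta_1=\theta_0+2\delta_ne_1$ and $f_1=f_0-2\delta_nv$. For large $n$, $f_1$ is a density
and $(\theta_1,f_1)\in{\cal N}_n$. Let $\nu_1$ be the corresponding law. For $\|P\|_\cH\le1$,
Taylor's formula and (\ref{eq:dual}) give
\[
\int P\,d(\nu_1-\nu_0)=2\delta_n\Big\{{\cal L}(P)-\int_IP_\Gamma v\,dx\Big\}
+O(\delta_n^2n^{1/5})=O(\delta_n\omega+n^{-3/5}).
\]
By (\ref{eq:chi}), $n\chi^2(p_{\nu_1},p_{\nu_0})\to0$, so the total variation distance between
the two laws of the sample tends to zero. No estimate is at distance less than $\delta_n$ from
both $\theta_0$ and $\theta_1$. This proves (\ref{eq:lower}).

{\it Part (a).} For irrational $\gamma_0$ we have $\rho_k(\gamma_0)\to0$. Proposition
\ref{pro:rigid} and Cauchy's estimate give $\omega(\eta)\to0$ as $\eta\to0$. Hence
(\ref{eq:lower}) applies with $\delta_n=n^{-1/2}\min\{n^{1/10},\omega(n^{-1/10})^{-1/2}\}$.

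Now let $S$ be as in (a). Since $p_{\nu_0}\ge c\phi$, it has an expansion
$S=\sum_\alpha p_\alpha H_\alpha$ in $L_2(\phi)$. Its mean under the unit normal distribution
centered at $\xi$ is $P=\sum_\alpha p_\alpha\xi^\alpha$, which belongs to $\cH$. The condition
$E(S\mid X)=0$ says that $P=0$ on $\Gamma$. Letting $M\to\infty$ and then $k\to\infty$ in
Proposition \ref{pro:rigid} gives $P\equiv0$. Hence $S=0$.

{\it The lower bound in (b).} We may assume $\kappa<1/3$. In Proposition \ref{pro:rigid} take
$M=(\log n)/10$ and $k=\lceil M^{1/3}\rceil$. By (\ref{eq:gap}),
$\omega(n^{-1/10})\le\exp\{-(\log n)^{1/3-\kappa/2}\}$ for large $n$. Now apply
(\ref{eq:lower}).

{\it Part (c).} Put $b=\kappa/(3+3\kappa)$. For a large $s$ as in the statement, define $M$ by
$\langle s\gamma_0\rangle=e^{-bM}$. Then $\log M\ge s^{1+\kappa}$. Let $\|P\|_\cH\le1$ and
$\sup_\Gamma|P|\le e^{-M}$. Since $\beta_3=0$, the function
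$\Phi(t)=P(e^t,\beta_1+\beta_2e^{\gamma_0t})$ is entire. By (\ref{eq:growth}),
$|\Phi(t)|\le\exp(M^{1/2})$ for $|t|\le c\log M$.

Consider the ellipses whose foci are the ends of $\log I$. They are the images of the circles
$|\zeta|=a\ge1$ under an affine function of $\zeta+1/\zeta$. By the three circles theorem, the
logarithm of the maximum of $|\Phi|$ on them is convex in $\log a$. The points $\log x+2\pi is$,
$x\in I$, lie inside the ellipse with $a=Cs$. Therefore
\[
\log|\Phi(\log x+2\pi is)|
\le-M\Big\{1-\frac{\log(Cs)}{\log(c\log M)}\Big\}+M^{1/2}\le-2bM .
\]
Thus $|P(x,y)|\le e^{-2bM}$ both at $y=m_0(x)$ and at
$y=\beta_1+\beta_2x^{\gamma_0}e^{2\pi is\gamma_0}$. The distance between these two points is of
exact order $e^{-bM}$. Taylor's formula gives $\sup_\Gamma|\partial_yP|\le Ce^{-bM}$, and so
$\omega(e^{-M})\le Ce^{-bM}$. Along $n=\lceil e^{10M}\rceil$, (\ref{eq:lower}) therefore applies
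with $\delta_n=n^{-1/2+b/20}$. \qed

\section*{References}

\begin{description}\small
\item Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with
errors in variables. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}
{\bf 44}, 393--421.

\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density.
{\it Journal of the American Statistical Association} {\bf 83}, 1184--1186.

\item Coman, D. and Poletsky, E. A. (2010). Polynomial estimates, exponential curves and
Diophantine approximation. {\it Mathematical Research Letters} {\bf 17}, 1125--1136.

\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems.
{\it Annals of Statistics} {\bf 19}, 1257--1272.

\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables.
{\it Annals of Statistics} {\bf 21}, 1900--1925.

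\item Jiang, F., Ma, Y. and Carroll, R. J. (2018). A spline-assisted semiparametric approach to
nonparametric measurement error models. arXiv:1804.00793.

\item Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit
quadratic measurement error model. {\it Computational Statistics and Data Analysis} {\bf 47},
123--147.

\item Meister, A. (2007). Deconvolving compactly supported densities. {\it Mathematical Methods of
Statistics} {\bf 16}, 63--76.

\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

\item Roth, K. F. (1955). Rational approximations to algebraic numbers. {\it Mathematika} {\bf 2},
1--20.

\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with
application to measurement error models. {\it Communications in Statistics, Theory and Methods}
{\bf 18}, 4335--4358.

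\item Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural
errors-in-variables model. {\it Annals of Statistics} {\bf 29}, 66--93.

\item Timan, A. F. (1963). {\it Theory of Approximation of Functions of a Real Variable}. Pergamon
Press.

\item Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional
measurement error models. {\it Biometrika} {\bf 91}, 835--848.

\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of
moments. {\it Annals of Statistics} {\bf 48}, 1981--2007.
\end{description}

\end{document}
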